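# How Deep Must Resets Go? The Price of Credit Assignment without an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Samanta et al. (2026) show that policy improvement speeds up when an oracle directs resets to improvable states. We ask how many rollouts it takes to find such a state without the oracle. The answer depends on the *reset depth* $d$, the number of times that resets may be nested inside earlier resets.

We consider $H$-step reasoning with a binary outcome reward. We assume that, with probability at least $q$, the policy visits a state where actions of advantage at least $\tau$ have total probability at least $\kappa$. The learner must find a state that has an action of advantage at least $\tau/2$. Fix $\tau\le 1/4$, $\tau\le\kappa\le 1/2$ and $q\le 3/4$. We give an explicit $\Lambda=\Lambda(q,\tau)$, independent of $H$, such that the worst-case number of rollouts is $\tilde\Theta(H^{1/(d+1)})$ for $1\le d\le\Lambda/50$ and polylogarithmic in $H$ for $d\ge C\Lambda$, with $C$ an absolute constant. For constant $q$, the critical depth is $\Theta(\log(1/\tau))$. The lower bound uses a large action set and holds for fully adaptive learners.

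## 1 Introduction

A reset returns to a prefix of a reasoning trace and samples a new continuation. Samanta et al. (2026) analyze resets within Conservative Policy Iteration (Kakade and Langford, 2002). They obtain better guarantees when a *credit-assignment oracle* restricts resets to improvable states, and their algorithm SRPO approximates the oracle by asking the model to locate its own error. Their oracle-free baseline, RRPO, resets at a uniformly random step. If a trace has only a constant number of improvable steps, uniform resets need order $H$ attempts to hit one.

A learner without an oracle can do better than this. It can estimate the success probability at a few prefixes and look more closely where that probability changes. But the success probability need not be monotone along a trace, so a rise followed by a fall can go unnoticed. We determine how far such a search can go.

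The answer turns on a design choice that SRPO and RRPO share. Both reset on a *seed*, a rollout started from the prompt, and neither resets again inside a resampled suffix. We call such methods depth one.

> **Reset depth.** A seed has depth zero, and a reset on a rollout of depth $g$ produces a rollout of depth $g+1$. Depth is a different resource from adaptivity. A depth-one learner may run any number of sequential searches, as long as it runs them on seeds.

**Contributions.** The results assume that the policy itself takes large-advantage actions with non-negligible probability (Section 2).

1. *Conceptual.* We identify reset depth as the resource that governs the cost of finding an improvable state from rollouts alone.
2. *Theory.* Below a critical depth, the worst-case cost over all finite action sets is $\tilde\Theta(H^{1/(d+1)})$. In particular, resetting only on seeds can cost $\Omega(\sqrt H)$ rollouts however adaptively it is done. At a larger depth that does not grow with $H$, the cost is polylogarithmic (Theorem 1). In the parameter range of the abstract, the two depths agree up to an absolute constant (Corollary 2).
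3. *Algorithms.* We give two procedures that attain the upper bounds. Neither needs monotone values, a critic or a function class.

## 2 Preliminaries

We use the Thought MDP of Samanta et al. (2026) with a fixed prompt. A state at time $h\in\{0,\dots,H\}$ is a prefix $x\in\mathcal Y^h$, where $\mathcal Y$ is a finite action set. A verifier gives each complete trace a reward in $\{0,1\}$.

Fix a policy $\pi$. Let $P(x)$ be the probability that its trajectory $(x_h)$ passes through $x$, and let $V(x)$ be its success probability from $x$. Define

$$A(x,y)=V(xy)-V(x),\qquad \sigma^2(x)=\mathbb E_{y\sim\pi(\cdot\mid x)}\big[A(x,y)^2\big].$$

The process $V_h=V(x_h)$ is a martingale in $[0,1]$. So for stopping times $S\le T\le H$,

$$\mathbb E\big[(V_T-V_S)^2\mid x_S\big]=\mathbb E\Big[\sum_{S\le h<T}\sigma^2(x_h)\,\Big|\,x_S\Big]\le\tfrac14.\tag{1}$$

**Improvable states.** Let

$$\mathcal G_\tau=\Big\{x:\max_y A(x,y)\ge\tau\Big\},\qquad \mathcal G_{\tau,\kappa}=\Big\{x:\Pr_{y\sim\pi(\cdot\mid x)}\big[A(x,y)\ge\tau\big]\ge\kappa\Big\}.$$

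The credit-assignment oracle tests membership in $\mathcal G_\tau$. A *$(\tau,\kappa,q)$-instance* is one in which the trajectory of $\pi$ visits $\mathcal G_{\tau,\kappa}$ with probability at least $q$. Throughout, $\tau\in(0,1/2]$, $\kappa\in(0,1)$ and $q\in(0,1]$.

Some condition like $\kappa>0$ is needed. Suppose that $\pi$ is deterministic, there are two actions, and the only rewarded trace deviates from $\pi$ at one hidden step. Each rollout then tests one candidate step, so $\Omega(H)$ rollouts are needed at any depth.

**Rollouts and depth.** A *seed* runs $\pi$ from the prompt. A *reset* picks a visited state $x$, optionally forces the first action, and then runs $\pi$. Both reveal the trace and its reward, and the learner has no other information about the verifier.

Seeds and the prompt have depth $0$. The depth of a state is the least depth of a rollout that has visited it. A reset at $x$ has depth one more than that of $x$. A *depth-$d$ learner* chooses rollouts of depth at most $d$ adaptively. It returns a state at which it is allowed to reset, that is, a state of depth at most $d-1$.

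Let $n_d(H)$ be the least number of rollouts with which some depth-$d$ learner returns a state in $\mathcal G_{\tau/2}$ with probability at least $2/3$ on every $(\tau,\kappa,q)$-instance of horizon $H$. It is nonincreasing in $d$. With free oracle calls, $O(1/q)$ seeds suffice.

## 3 From Seed Resets to Nested Resets

### 3.1 Finding an Improvable State at Bounded Depth

Define

$$w=\frac{\tau}{1-\kappa},\qquad \Lambda(q,\tau)=\frac{\ln(1/(q\tau))}{\ln\big(2+\ln(1/q)/\ln(1/\tau)\big)}.$$

Table 1 previews the rates.

*Table 1. Worst-case rollouts needed to find an improvable state, for fixed $\tau\le1/4$, $\tau\le\kappa\le1/2$ and $q\le3/4$, with $\Lambda=\Lambda(q,\tau)$.*

| Access | Rollouts |
|---|---|
| Depth $1\le d\le\Lambda/50$ | $\tilde\Theta(H^{1/(d+1)})$ |
| Depth $d\ge C\Lambda$ | $(\log H)^{O(\Lambda)}$ |
| Credit-assignment oracle | $O(1)$ |

**Theorem 1 (Depth hierarchy and collapse).** *Let $d\ge1$.*

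*a) **Upper bound.** For all $H\ge 2$,*

$$n_d(H)=O\!\left(\frac{d^4}{q\,\kappa^4\tau^8}\;H^{1/(d+1)}\,\log\frac{dH}{q\kappa\tau}\right).$$

*b) **Lower bound.** Suppose that either*

$$w^{1/(d+1)}+q^{1/(d+1)}<1\tag{2}$$

*or*

$$w<2^{-2d-3}\quad\text{and}\quad q\le 3/4.\tag{3}$$

*Then there is $c=c(d,\tau,\kappa,q)>0$ such that $n_d(H)\ge c\,H^{1/(d+1)}$ for all large $H$. This holds even if $\pi$ is uniform and known to the learner.*

*c) **Collapse.** There is an absolute constant $C_0$ such that, if $d\ge C_0\Lambda(q\kappa,\tau)$, then*

$$n_d(H)=O_{\tau,\kappa,q}\big((\log H)^{C_0\Lambda(q\kappa,\tau)}\big).$$

The proof is in Appendix A.

### 3.2 Why Does Depth Matter, and Why Does It Stop Mattering?

This subsection is informal.

**The hierarchy.** In the hard instance, the value rests on plateaus $u_0,\dots,u_d$ that spiral inward, with each lying between the previous two. Each plateau is $N\approx H^{1/(d+1)}$ times shorter than the one before. At an unpredictable moment the value leaves $u_j$ for either $u_{j+1}$ or $u_{j-2}$. The only improvable state is at the center of the spiral.

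Suppose that a rollout starts on plateau $j$ and gets two plateaus further in. It must come back to $u_{j+1}$ or to $u_j$, and it has already rested at both. The visit therefore lies inside a short spike whose two ends have equal value. Finding such a spike takes order $N$ probes. With fewer probes, the learner gains only one plateau per reset, and the center is $d+1$ steps away.

**The collapse.** Bisection on a single rollout can reach any state from which the value is reasonably likely to set a new record soon. A state can therefore hide only where the future value is confined to a range that has already been seen.

To force another reset, the instance must either narrow this range or move the value close to one of its ends. Narrowing cannot continue below width $\tau$. Moving close to an end uses up most of the remaining variance. Balancing these two limits gives $\Lambda$.

## 4 Methods

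Both methods use an estimate $\hat V$ of $V$ with values in $[0,1]$, computed by rollouts only at the states where it is needed. Both end by testing a short list of candidate states (Lemma 3). When convenient, we pad the horizon with idle steps.

### 4.1 Refining a Segment with One Reset per Scale

Let $N=\lceil H^{1/(d+1)}\rceil$ and pad the horizon to $N^{d+1}$. For $0\le j\le d$, divide time into consecutive *rank-$j$ blocks* of length $N^{d+1-j}$. A *segment* is a block $[a,b]$ together with a state $x_b$ at time $b$. It *contains* the prefixes of $x_b$ at times $a\le h<b$.

Assume $\|\hat V-V\|_\infty\le\eta$ and put $\psi_j(t)=\max\{t^2-5j\eta,\,0\}$. The algorithm holds a segment and a reference value $u$, called the *anchor*. In each round, $t_0<\dots<t_N$ divide the current block into its $N$ sub-blocks.

**Algorithm 1 (segment refinement).**

*Round 1.* Make at most $2N$ trials, and fail if none accepts. A trial draws a seed and a uniform $k\in\{1,\dots,N\}$. It accepts the seed's segment on $[t_{k-1},t_k]$, with anchor $\hat V(x_{t_{k-1}})$, with probability $\psi_1\big(\hat V(x_{t_k})-\hat V(x_{t_{k-1}})\big)$.

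*Round $j=2,\dots,d$.* Say that $t_i$, for $i\ge1$, *triggers* if $\psi_j(\hat V(x_{t_i})-u)>0$. Let $t_i$ be the first trigger on the current segment, and fail if there is none. Put $z=x_{t_i}$. Repeat the following trial, with a fresh uniform $k$, until one accepts.

- If $k<i$, reject.
- If $k=i$, accept the current trace on $[t_{i-1},t_i]$, keeping the anchor $u$, with probability $\psi_j(\hat V(z)-u)+\eta$.
- If $k>i$, reset at $z$ to get a rollout $x'$. Accept its segment on $[t_{k-1},t_k]$, with anchor $\hat V(x'_{t_{k-1}})$, with probability $\psi_j\big(\hat V(x'_{t_k})-\hat V(x'_{t_{k-1}})\big)$.

*Output.* List the $N$ states contained in the final segment.

The case $k=i$ keeps a change that has already been observed. Such a change may be too rare to reproduce by resampling.

### 4.2 Iterating Bisection at Random Thresholds

Pad the horizon to $2^L$. A *node* $z$ of rank $k$ is a dyadic block $[a,b]$ of length $2^{L-k}$ together with a state $x$ at time $a$ that has $P(x)>0$. Write $V(z)=V(x)$ and $P(z)=P(x)$.

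The children of $z$ are the left half of the block with the same state, and the right half with any continuation of $x$ to the midpoint. Leaves have rank $L$, and we identify them with their states.

**Algorithm 2 (iterated bisection).** Start at the root node. Make *hops* until a leaf is reached, and list that leaf. Fail if $d$ hops do not reach a leaf. A hop from a node with rank $i$ and state $x$ runs as follows.

1. Draw a uniform $\ell\in[0,1]$, a uniform $k\in\{i+1,\dots,L\}$, and a rollout from $x$. On the first hop this rollout is a seed.
2. Descend along the rollout to rank $k-1$. At each descent, go left if $\hat V(x)$ and the estimate at the midpoint lie on opposite sides of $\ell$. Otherwise go right.
3. Descend once more, choosing the side by a fair coin.

## 5 Results

Parts (b) and (c) of Theorem 1 meet up to a constant factor in the depth.

**Corollary 2 (Critical depth).** *Fix $\tau\le1/4$, $\tau\le\kappa\le1/2$ and $q\le3/4$, and let $\Lambda=\Lambda(q,\tau)$. For an absolute constant $C$,*

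$$\lim_{H\to\infty}\frac{\log (1+n_d(H))}{\log H}=\begin{cases}1/(d+1)&\text{if }1\le d\le\Lambda/50,\\[2pt] 0&\text{if } d\ge C\Lambda.\end{cases}$$

*Proof.* Since $\kappa\ge\tau$, we have $\Lambda(q\kappa,\tau)\le2\Lambda$. The second case therefore follows from Theorem 1(c).

For the first case we verify (2) or (3). Put $a=\ln(1/\tau)$ and $t=\ln(1/q)/a$, and note that $w\le2\tau\le e^{-a/2}$. If $d\le a/7$, then $a/2>5d\ln2\ge(2d+3)\ln2$, so (3) holds.

Otherwise $y=(d+1)/a$ satisfies

$$\frac17<y\le\frac{1+t}{25\ln(2+t)}.$$

This forces $t>1$. It follows that $1+2y\le2+t$ and $y\ln(1+2y)<t$. Using $1-e^{-x}\ge x/(1+x)$,

$$q^{1/(d+1)}=e^{-t/y}<\frac1{1+2y}\le1-e^{-1/(2y)}\le1-w^{1/(d+1)},$$

which is (2). ∎

For constant $q$, the critical depth is $\Theta(\log(1/\tau))$. For constant $\tau$ and $q\to0$, it is $\Theta\big(\log(1/q)/\log\log(1/q)\big)$.

The lower bound also applies at moderate parameters. Take $\tau=1/8$, $\kappa=1/2$ and $q=1/5$. Then (2) holds for $d=1$, so resetting only on seeds costs $\tilde\Theta(\sqrt H)$ rollouts. For the same parameters, some constant depth achieves polylogarithmic cost.

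> **Takeaway.** For locating an improvable state under our assumptions, the worst-case saving from an oracle is polynomial in $H$ when the learner's resets are below the critical depth. It is only polylogarithmic when they are nested a constant factor beyond that depth.

## 6 Related Work

The oracle, the improvable set and the seed-and-reset protocol come from Samanta et al. (2026). Their lower bound concerns one estimator under random resets at $H=1$. Ours concerns all learners of a given depth and their dependence on $H$.

Several methods locate important steps by rollouts. Math-Shepherd (Wang et al., 2023) and VinePPO (Kazemnejad et al., 2025) evaluate each step of a trace. OmegaPRM (Luo et al., 2024) bisects for the first error within a tree search. Pivotal token search (Abdin et al., 2024) subdivides a fixed completion and finds all pivotal tokens when the value is nearly monotone. Shen et al. (2026) screen a grid of prefixes on a failed run and then bisect. Segment Policy Optimization (Guo et al., 2025) uses nested rollouts. We take bisection on estimated values from this literature. Theorem 1(b) with $d=1$ applies to every rollout-based search that stays on seeds.

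Mhammedi et al. (2024) and Rege (2026) study what reset access adds to ordinary episodic access. We grade reset access by depth. Li (2026) uses the local variance $\sigma^2$ to measure the cost of finding a good action at a given state. Cleve and Impagliazzo (1993) show that a martingale running from $1/2$ to $\{0,1\}$ is likely to make a sizable jump. We assume such a jump and ask where it is.

Descending a tree in proportion to squared mass, as Algorithm 1 does, is an idea of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Hierarchies for rounds of adaptivity are known in property testing (Canonne and Gur, 2018), whereas our learners have unlimited rounds. We know of no earlier hierarchy or threshold for reset depth.

## 7 Limitations and Conclusion

We price the search for one improvable state. We do not analyze the policy update that follows, and we report no experiments. The polynomial factors in Theorem 1(a) are not optimized, and the constants in Theorem 1(c) are large. The exponent of $H$ remains open for depths that neither (b) nor (c) covers.

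The hard instances use an action set that grows with $H$, and their text carries no information about value. A model that recognizes errors by reading them has information that our learners lack. The lower bound measures what such information can be worth.

Within these limits, the cost of finding an improvable state without an oracle is set by how deeply resets are nested. Below the critical depth, each added level improves the exponent of the horizon by an exact amount. A depth independent of the horizon removes the polynomial dependence.

## Appendix A: Proofs and Tightness for Theorem 1

Appendix A.1 reduces both upper bounds to the case of accurate estimates. Appendices A.2 and A.3 prove parts (a) and (c). Appendix A.4 proves part (b).

Call $x$ a *target* if it lies in $\mathcal G_{\tau,\kappa}$ and no proper prefix of it does. A trace contains at most one target, and

$$\sum_{x\text{ target}}P(x)\ge q,\qquad \sigma^2(x)\ge\kappa\tau^2\ \text{ for every target }x.\tag{4}$$

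### A.1 Supporting Lemma

**Lemma 3 (Estimation and testing).** *Suppose that a procedure makes at most $Q\ge2$ rollouts, all of depth at most $d-1$. It evaluates $\hat V$ at no more than $Q$ states on them and lists at most $Q$ of their states. Suppose also that, for every fixed $\hat V$ with $\|\hat V-V\|_\infty\le\eta$, the list contains a target with probability at least $0.85$. Then*

$$n_d(H)=O\big(Q\log(Q/\kappa)\,(\eta^{-2}+\kappa^{-1}\tau^{-2})\big).$$

*Proof.* For every state $x$, let $\hat V(x)$ be the mean reward of its own batch of $O(\eta^{-2}\log Q)$ resets at $x$, drawn only when needed. Let $\bar V(x)=\hat V(x)$ if this is within $\eta$ of $V(x)$, and let $\bar V(x)=V(x)$ otherwise.

The function $\bar V$ is accurate and independent of the procedure's other randomness, so the hypothesis applies to it. The runs with $\hat V$ and $\bar V$ agree until an inaccurate estimate is read. By Hoeffding's inequality and a union bound over the $Q$ reads, this happens with probability at most $0.05$.

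At each listed state $x$, draw $\lceil3/\kappa\rceil$ actions $y$ from $\pi$. Estimate $V(x)$ and each $V(xy)$ to within $\tau/8$ by resets at $x$, with total failure probability at most $0.05$. Return any state with an estimated advantage of at least $3\tau/4$. Such a state lies in $\mathcal G_{\tau/2}$. A listed target passes this test unless all its sampled actions have advantage below $\tau$, which has probability at most $e^{-3}<0.05$.

All rollouts have depth at most $d$, and the total failure probability is below $1/3$. ∎

### A.2 Proof of Theorem 1(a)

**Setup.** Fix $\hat V$ with accuracy $\eta=\kappa\tau^2/(14d)$. For $u\in[0,1]$ and $j\ge1$,

$$\big|(\hat V(x)-u)^2-(V(x)-u)^2\big|\le2\eta,\qquad \psi_j\big(\hat V(x')-\hat V(x)\big)\le\big(V(x')-V(x)\big)^2.\tag{5}$$

Assign an anchor to every segment as follows. At rank 1 it is the estimate at the left endpoint. At rank $j\ge2$, a segment on $[t_{k-1},t_k]$ inherits its parent's anchor if none of $t_1,\dots,t_{k-1}$ triggers. Otherwise its anchor is $\hat V(x_{t_{k-1}})$. By induction, the anchor depends only on the block and the state at its left endpoint. It is also the anchor that Algorithm 1 uses.

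**Step 1: The invariant.** We claim that for every rank-$j$ segment, with end state $x'$ and anchor $u'$,

$$\Pr[\text{round }j\text{ returns this segment}]\ge P(x')\,\psi_j\big(\hat V(x')-u'\big).\tag{6}$$

In round 1, a trial accepts with probability at most $1/(4N)$, by (1) and (5). Each of the $2N$ trials is therefore reached with probability at least $1/2$. A trial returns the given segment with probability $P(x')\psi_1(\hat V(x')-u')/N$. This proves (6) for $j=1$.

**Step 2: Induction.** Let $j\ge2$ and suppose that the right side of (6) is positive. Then the parent block has a first trigger $t_i$ along $x'$. Let $z$ be the state there, and let $u$ be the parent's anchor.

All segments on the parent block that pass through $z$ have anchor $u$ and first trigger $t_i$. By induction, round $j-1$ returns one of them with probability at least $P(z)F$, where

$$F=\mathbb E\big[\psi_{j-1}(\hat V(x_{t_N})-u)\mid z\big].$$

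Each trial of round $j$ then accepts with probability $Z/N$, where

$$Z=\psi_j(\hat V(z)-u)+\eta+\sum_{k>i}\mathbb E\big[\psi_j\big(\hat V(x_{t_k})-\hat V(x_{t_{k-1}})\big)\mid z\big].$$

The round returns the given segment with conditional probability at least

$$\frac{P(x')}{P(z)}\cdot\frac{\psi_j(\hat V(x')-u')}{Z}.$$

It remains to show that $F\ge Z$. By (5) and the orthogonality of martingale increments,

$$\begin{aligned}
F&\ge\mathbb E[(V_{t_N}-u)^2\mid z]-2\eta-5(j-1)\eta\\
&=(V(z)-u)^2+\sum_{k>i}\mathbb E[(V_{t_k}-V_{t_{k-1}})^2\mid z]-2\eta-5(j-1)\eta\\
&\ge(\hat V(z)-u)^2-5j\eta+\eta+\sum_{k>i}\mathbb E[(V_{t_k}-V_{t_{k-1}})^2\mid z]\ \ge\ Z.
\end{aligned}$$

The last step uses (5) and the fact that $t_i$ triggers. This proves (6).

**Step 3: Hitting a target.** Let $x$ be a target contained in the rank-$d$ block $[a,b]$. It determines the anchor $u$. Summing (6) over its continuations to time $b$ shows that $x$ is listed with probability at least

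$$P(x)\,\mathbb E\big[\psi_d(\hat V(x_b)-u)\mid x\big]\ge P(x)\big(\sigma^2(x)-7d\eta\big)\ge P(x)\,\kappa\tau^2/2.$$

These events are disjoint for different targets. By (4), one run lists a target with probability at least $q\kappa\tau^2/2$.

**Step 4: Cost.** Round $j$ uses rollouts of depth at most $j-1$. Since $Z\ge\eta$, a run makes $O(dN/\eta)$ rollouts and evaluations in expectation. Make $O(1/(q\kappa\tau^2))$ independent runs, enough to list a target with probability $0.9$, and stop at twenty times this bound on the expected total cost. By Markov's inequality, Lemma 3 applies with $Q=O\big(dN/(\eta q\kappa\tau^2)\big)$. This gives part (a). ∎

### A.3 Proof of Theorem 1(c)

**Setup.** Let $\theta\le65^{-2}$ be chosen later, and set

$$\varepsilon=\theta\tau/3,\qquad\eta=\varepsilon/L,\qquad\zeta=\kappa\theta\tau^2,\qquad\delta=q\zeta\eta^2/L.$$

Fix $\hat V$ with accuracy $\eta/8$. The phrase "during a block" includes both endpoints.

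**Lemma 4 (One hop).** *Let $z'$ be a strict descendant of $z$. Suppose that there is a number $c$ such that:*

- *every node from $z$ down to the parent of $z'$ has value at most $c$, and*
- *given $z'$, the value reaches $c+\eta$ or more during the block of $z'$ with probability at least $\delta$.*

*Then a hop from $z$ lands on $z'$ with probability at least*

$$\frac{\delta\eta^2}{16L}\cdot\frac{P(z')}{P(z)}.$$

*The same holds with $1-V$ in place of $V$.*

*Proof.* By optional stopping, a martingale in $[0,1]$ that starts at $c+\eta$ or more stays above $c+\eta/2$ forever with probability at least $\eta/2$. So with probability at least $\delta(\eta/2)P(z')/P(z)$, the rollout passes through $z'$, reaches $c+\eta$ during its block, and stays above $c+\eta/2$ afterwards.

Independently, with probability at least $(\eta/4)(1/L)(1/2)$, we have $\ell\in(c+\eta/8,\,c+3\eta/8)$, the drawn rank is that of $z'$, and the coin points to $z'$.

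On these events, every earlier descent also moves toward $z'$. First, $\hat V(z)<\ell$. If the correct move is right, the midpoint is the state of a node strictly above $z'$, so its estimate is below $\ell$. If the correct move is left, the midpoint is no earlier than the end of the block of $z'$, so its estimate is above $\ell$. ∎

We now show that most targets can be reached by a few such hops. The marks and checkpoints below appear only in the analysis.

**Step 1: Marks.** Mark the root. Going down the tree, mark a node of rank $k$ if its value differs by at least $\varepsilon+k\eta$ from that of its nearest marked strict ancestor. Every unmarked node is then within $2\varepsilon$ of that ancestor in value.

A marked node other than the root differs from its parent in value by at least $\eta$. It is therefore a right child, and the value changed by at least $\eta$ across the sibling block. Applying (1) at each rank gives

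$$\sum_{z\text{ marked},\ z\ne\text{root}}P(z)\le\frac{L}{4\eta^2}.\tag{7}$$

**Step 2: Checkpoints.** A checkpoint is a marked node with an *order* and an interval $[\alpha,\beta]$ of width $D=\beta-\alpha$. The root is the checkpoint of order 0, with interval $[0,1]$. A checkpoint with $D<\tau$ has no successors.

Let $z$ be a checkpoint with $D\ge\tau$. We treat the case $V(z)\le\alpha+D/2$. The other case is its mirror image, here and below. The *successors* of $z$, whose order is one larger, are the first marked strict descendants $z'$ on each branch that satisfy one of the following conditions.

1. $V(z')\ge\beta-2\theta D$. Then $z'$ keeps the interval $[\alpha,\beta]$.
2. Condition 1 fails and, given $z'$, the value exceeds $\beta-\theta D$ during the block of $z'$ with probability at most $\delta$. Then $z'$ gets the interval $[\alpha,\beta-\theta D]$.

Let $\mathcal E$ be the event that the trajectory passes through a checkpoint of type 2 and the value goes beyond the new endpoint during that checkpoint's block. By (7), $\Pr[\mathcal E]\le q\zeta/4$. Outside $\mathcal E$, for every checkpoint on the trajectory, the value stays in its interval during its block.

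Let $S$ be the first time at which $\Pr[\mathcal E\mid x_h]\ge\zeta$, with $S=\infty$ if there is none. Doob's maximal inequality gives

$$\Pr[S<\infty]\le q/4.\tag{8}$$

Call a state *clean* if it comes strictly before time $S$. Let $\nu(z)$ be the sum of $P(x)\sigma^2(x)$ over the clean leaves $x$ at or below $z$.

**Step 3: Type 1 successors carry little variance.** We claim that

$$\sum_{z'\text{ a type 1 successor of }z}\nu(z')\le64\,\theta\,\nu(z).\tag{9}$$

Both sides vanish unless the state of $z$ is clean, so assume that it is. Let $[a,b]$ be the block of $z$. Let $T$ be the first time in $[a,b)$ with $V_T\ge\beta-2\theta D$, with $T=\infty$ if there is none. Put $f=\Pr[T<S\mid z]$.

When $T<S$ we have $V_T-V_a\ge D/4$. So by (1),

$$\nu(z)\ge P(z)\,\mathbb E\big[(V_{T\wedge S\wedge b}-V_a)^2\mid z\big]\ge P(z)fD^2/16.$$

The variable $Y=\beta-V_b$ lies in $[-1,1]$, and it lies in $[0,D]$ outside $\mathcal E$. Hence $Y^2\le DY+2\cdot\mathbf 1_{\mathcal E}$. When $T<S$, this gives

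$$\operatorname{Var}(V_b\mid x_T)\le\mathbb E[Y^2\mid x_T]\le2\theta D^2+2\zeta\le4\theta D^2.$$

On any trajectory, the blocks of the type 1 successors do not overlap and start no earlier than $T$. By (1), the left side of (9) is at most $P(z)f\cdot4\theta D^2$. This proves (9).

**Step 4: Few checkpoints lie above a typical target.** Put $\xi=\theta^{-1}\ln(1/\theta)$, so that $(1-\theta)^\xi\le\theta$. Let $\Psi_s$ be the sum of $D^\xi\nu(z)$ over checkpoints $z$ of order $s$.

The successors of $z$ have total $\nu$ at most $\nu(z)$, and those of type 2 have width $(1-\theta)D$. Together with (9), this gives

$$\Psi_{s+1}\le65\,\theta\,\Psi_s\le\sqrt\theta\,\Psi_s,\qquad\Psi_0\le1/4.$$

No clean target lies at or below a checkpoint with $D<\tau$. Indeed, a rise of $\tau$ from such a state $x$ would imply $\mathcal E$, so $\Pr[\mathcal E\mid x]\ge\kappa\ge\zeta$.

By (4), the clean targets at or below checkpoints of order $s$ therefore have total probability at most $\Psi_s/(\kappa\tau^{\xi+2})$. This is at most $q/4$ for

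$$s=\left\lceil\frac{2\ln(1/(q\kappa\tau^2))}{\ln(1/\theta)}+\frac{2}{\theta}\ln\frac1\tau\right\rceil.$$

Call a target *good* if its branch has at most $s$ checkpoints, all with $D\ge\tau$. By (4) and (8), good targets have total probability at least $q/2$.

**Step 5: Two hops per checkpoint.** Fix a good target and a checkpoint $z$ strictly above it. Let $z'$ be the next checkpoint on the branch, or the target if there is none. Let $z''$ be the last marked node strictly above $z'$.

*From $z$ to $z''$, if they differ.* The marks after $z$, up to and including $z''$, satisfy neither condition of Step 2. So all nodes from $z$ to $z''$ have value at most $c=\beta-2\theta D+2\varepsilon$. Given $z''$, the value exceeds $\beta-\theta D\ge c+\eta$ during its block with probability more than $\delta$. Lemma 4 applies.

*From $z''$ to $z'$.* Suppose first that $z'$ is marked and has rank $k$. If $V(z')>V(z'')$, Lemma 4 applies with $c=V(z'')+\varepsilon+(k-1)\eta$, because $V(z')\ge c+\eta$. The opposite case is its mirror image.

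If $z'$ is unmarked, it is the target. Take $c=V(z'')+2\varepsilon$. With probability at least $\kappa\ge\delta$, the next value is at least $V(z'')-2\varepsilon+\tau\ge c+\eta$. Lemma 4 applies again.

Multiplying along the branch, Algorithm 2 with $2s$ hops lists each good target $x$ with probability at least $P(x)\big(\delta\eta^2/(16L)\big)^{2s}$.

**Step 6: Cost and depth.** Put $a=\ln(1/\tau)$ and $t=\ln(1/(q\kappa))/a$, and choose $\theta=65^{-2}(2+t)^{-1/2}$. Since $\sqrt{2+t}\,\ln(2+t)=O(1+t)$,

$$s=O\!\left(\frac{a(1+t)}{\ln(2+t)}+a\sqrt{2+t}\right)=O\big(\Lambda(q\kappa,\tau)\big).$$

We have $\delta\eta^2/L=q\zeta\varepsilon^4/L^6$. So $O_{\tau,\kappa,q}(L^{12s})$ runs list a target with probability $0.85$. Each run makes $O(sL)$ evaluations on rollouts of depth at most $2s-1$. Lemma 3 gives $n_{2s}(H)=O_{\tau,\kappa,q}(L^{12s+4})$, which proves part (c). ∎

### A.4 Tightness: Proof of Theorem 1(b)

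We build a Markov chain on finitely many *labels*, each with a rational value, and then hide the chain in a Thought MDP.

**Construction under (2).** Choose a rational $\rho$ with $w^{1/(d+1)}<\rho<1-q^{1/(d+1)}$. For $-2\le j\le d$, give the label $W_j$ the value

$$u_j=\sum_{i=0}^{j+1}(-\rho)^i.$$

Thus $u_{-2}=0$ and $u_{-1}=1$, and these two labels are absorbing. The chain starts at $W_0$.

Since $|u_d-u_{d-1}|=\rho^{d+1}>w$, there is a rational $u_{d+1}$ strictly between $u_{d-1}$ and $u_d$ with two properties. It is at least $\tau$ below the larger endpoint, and it is at least a fraction $\kappa$ of the way up from the smaller one. Give this value to the label $\star=W_{d+1}$. For $0\le j\le d$, the values $u_{j-2},u_j,u_{j+1},u_{j-1}$ are strictly monotone in that order.

Every non-absorbing label has one successor of higher value and one of lower value. A *move* chooses between them so as to preserve the expected value. The successors of $\star$ are $W_d$ and $W_{d-1}$. For $0\le j\le d$, the successors of $W_j$ are $W_{j+1}$ and $W_{j-2}$, with one modification.

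Fix an integer $m>2/\tau$. For $0\le j\le d$, replace the upward edge out of $W_j$ by a *ladder* of $m-1$ new labels, called rungs, with equally spaced values. From a rung, the chain either climbs one step or falls back to $W_j$. Every upward move except the one from $\star$ now has size at most $1/m<\tau/2$.

By optional stopping, the chain goes from $W_j$ to $W_{j+1}$ before $W_{j-2}$ with probability

$$\frac{|u_j-u_{j-2}|}{|u_{j+1}-u_{j-2}|}\ge\frac{|u_j-u_{j-2}|}{|u_{j-1}-u_{j-2}|}=1-\rho.$$

So it visits $\star$ with probability $q_0\ge(1-\rho)^{d+1}>q$.

**Construction under (3).** Take $\rho=1/2$ and $B=2^{d+2}$. Make copies $i=1,\dots,2B-1$ of the chain, with values rescaled to $[\frac{i-1}{2B},\frac{i+1}{2B}]$. Identify $W_{-2}$ and $W_{-1}$ of copy $i$ with $W_0$ of copies $i-1$ and $i+1$, respectively. Only the values 0 and 1 remain absorbing. Start at $W_0$ of copy $B$.

The innermost gap is $2^{-2d-3}>w$, so $\star$ can be placed in each copy as before. The chain must pass through a copy at least $B$ times before absorption. Each passage visits $\star$ with conditional probability at least $2^{-d-1}$. Hence $q_0\ge1-e^{-2}>q$.

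**Time scales.** In either construction, let $K\ge1$ bound the expected number of moves before absorption, from any label. It is finite because the value is a bounded martingale and every move changes it by at least a fixed amount. Put

$$H_0=H-m,\qquad N=\Big\lfloor\big((q_0-q)H_0/K\big)^{1/(d+1)}\Big\rfloor,\qquad\lambda_j=N^{j-d-1},$$

and take $H$ large enough that $N\ge8K$.

Call $W_0,\dots,W_d$ the *waiting labels*. At each time step, the waiting label $W_j$ makes a move with probability $\lambda_j$ and otherwise stays. Rungs and $\star$ move at every step. The expected absorption time is at most $KN^{d+1}\le(q_0-q)H_0$. By Markov's inequality, $\star$ is visited before time $H_0$ with probability at least $q$.

In the last $m$ steps, the value climbs to 1 in $m$ equal increments. At each of these steps it may instead drop permanently to 0, with the probability that preserves its mean. The reward is the final value.

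**The instance.** Let $\mathcal Y=\{1,\dots,M\}$ and let $\pi$ be uniform. Here $M$ is a large multiple of the denominators of all transition probabilities. The prompt gets the starting label. Independently at each state, assign labels to the $M$ children uniformly at random, in exactly the proportions prescribed above.

Then $V(x)$ equals the value of the label of $x$. States labelled $\star$ before time $H_0$ lie in $\mathcal G_{\tau,\kappa}$, and no other state lies in $\mathcal G_{\tau/2}$. Every realization is a $(\tau,\kappa,q)$-instance.

**Resulting structure.** Give $W_j$ the *level* $\max\{j,0\}$. A rung between $W_j$ and $W_{j+1}$ has level $j+1$, and a rung between $W_j$ and $W_{j-2}$ has level $j$. Inspecting the moves gives two facts.

- **(P1)** The level rises only by one, and only on a move out of a waiting label.
- **(P2)** For $g\ge1$, a move from level above $g$ to level at most $g$ lands on $W_g$ or $W_{g-1}$ of the same copy. The copy changes only on moves that land at level 0.

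A *loop* is a piece of a path that starts and ends at the same waiting label $W_j$ and has a nonempty interior lying entirely above level $j$.

**Lemma 5 (Deep labels lie in loops).** *Let $1\le g\le d$. On a path that starts at level at most $g-1$ and runs until absorption, every time with level above $g$ lies in the interior of a loop.*

*Proof.* Given such a time, let $a$ be the last earlier time with level at most $g$, and let $b$ be the first later one. By (P1), the label at $a$ is $W_g$. By (P2), the label at $b$ is $W_g$ or $W_{g-1}$.

In the first case, $[a,b]$ is a loop. In the second, let $a'$ be the last time before $a$ with level at most $g-1$. Its label is $W_{g-1}$ by (P1), so $[a',b]$ is a loop. ∎

Consider a procedure that can start an independent path of the chain from a label of its choice, and can *probe* the label of an existing path at a chosen time. Its decisions depend only on the results of earlier probes.

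**Lemma 6 (Loops are hard to hit).** *For every $k$, the probability that the $k$-th probe is the first to land in the interior of a loop is at most $8K/N$.*

*Proof.* A *configuration* is the list of complete paths started before the $k$-th probe. Its probability is the product of all its transition probabilities.

Take a configuration in which the $k$-th probe is the first to land inside a loop. Choose the longest loop $\gamma$ that contains this probe in its interior. Say that $\gamma$ is based at $W_j$ and has $|\gamma|$ steps. *Flatten* it by overwriting its interior with $W_j$.

No earlier probe changes its result. So the flattened list is also a configuration, and its $k$-th probe is at the same position and now reads $W_j$. The original has $\Pr[\gamma]\,(1-\lambda_j)^{-|\gamma|}$ times the probability of the flattened list.

The original can be recovered from the flattened list, the loop $\gamma$, and the offset of the probe within $\gamma$. The probability in the lemma is therefore at most the maximum, over waiting labels $W_j$, of

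$$\sum_{\gamma\text{ a loop at }W_j}|\gamma|\,\Pr[\gamma]\,(1-\lambda_j)^{-|\gamma|}\le\lambda_j\,\mathbb E\big[2Te^{4\lambda_jT}\big].$$

Here $T\ge1$ is the time needed to return to level at most $j$ from the successor of $W_j$ that has level $j+1$. We used $|\gamma|=1+T\le2T$ and $(1-\lambda_j)^{-1}\le e^{2\lambda_j}$.

From any label above level $j$, the expected return time is at most $\mu=K/\lambda_{j+1}$. For every integer $r\ge1$,

$$T^r\le r!\sum_{0\le t_1\le\dots\le t_r}\mathbf 1\{t_r<T\}.$$

Applying the Markov property $r$ times gives Kac's moment bound $\mathbb E[T^r]\le r!\,\mu^r$. Since $4\lambda_j\mu=4K/N\le1/2$,

$$\lambda_j\,\mathbb E\big[2Te^{4\lambda_jT}\big]\le\frac{2\lambda_j\mu}{(1-4\lambda_j\mu)^2}\le\frac{8K}{N}.\qquad∎$$

Now fix a depth-$d$ learner that makes at most $n\ge1$ rollouts.

**Step 1: Independent paths.** The learner visits at most $nH$ states besides the prompt, and at most $n$ children of any one state. Up to total variation distance $O(n^2H/M)$, we may therefore assume two things. Sampled actions never lead to previously visited children. The label of each new child is drawn from the chain independently, given its parent's label.

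In this model, each rollout creates a fresh label path that starts at its last previously visited state. That state is the reset state, or the forced child if the child was visited before. For the analysis, we continue each such path past $H_0$ until absorption. The actual last $m$ steps are generated from the label at time $H_0$ by separate randomness.

By induction, the depth of a child equals its parent's depth or exceeds it by one. A forced action therefore never lowers the depth of a visited state. So every state has the depth of the rollout that created it.

**Step 2: Probes.** For each rollout, probe its reset state, its forced child if that was visited before, and its label at time $H_0$. Finally, probe the returned state. Each state is probed on the path that created it. The prompt and the states after time $H_0$ need no probe.

Fix the learner's coins, the sampled action names and the randomness of the last $m$ steps. These at most $3n+1$ probes then determine the whole run, so Lemma 6 applies.

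Call the run *lucky* if some probe lands inside a loop, or if the first step of some path raises the level. By (P1), each first step raises the level with probability at most $1/N$. Hence

$$\Pr[\text{lucky}]\le\frac{8K(3n+1)+n}{N}\le\frac{33Kn}{N}.$$

**Step 3: One level per reset.** Suppose that the run is not lucky. We show by induction that the path of a depth-$g$ rollout starts at level at most $g$. This holds for seeds.

A reset of depth $g$ is made at a state $x$ of depth $g-1$. This state is either the prompt or lies on a path that started at level at most $g-1$. Its probe is in no loop, so its level is at most $g$ by Lemma 5.

Suppose that the new path starts instead at a previously visited child $xy$. If $xy$ was created by the same rollout as $x$, the same argument applies to it. Otherwise $xy$ was the first step of a path from $x$, so its level is at most that of $x$. This completes the induction.

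The returned state has depth at most $d-1$. Either it comes after time $H_0$, or its level is at most $d$ by Lemma 5. Since $\star$ has level $d+1$, the returned state is not in $\mathcal G_{\tau/2}$.

Averaged over the random instance, the learner thus succeeds with probability at most $33Kn/N+O(n^2H/M)$. For $n\le N/(60K)$ and large $M$, this is below $2/3$. So $n_d(H)>N/(60K)$ for all large $H$. Since $K$, $m$ and $q_0$ do not depend on $H$, part (b) follows. ∎
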